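\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\FF}{\mathbb F}
\newcommand{\one}{\bm 1}
\newcommand{\bd}{\bm d}
\newcommand{\lin}{\mathrm{lin}}

\title{Secure Coded Caching with Linear Placement and Any Number of Users:
The Exact Two-File Tradeoff and a One-File Gap for Every Library}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-error secure coded caching with $N$ files and any number
$K$ of users, under linear placement and unrestricted delivery. For two
files we determine the whole memory--rate tradeoff. Its corners are
$(M,R)=\bigl(\frac{K-1}{K-u},\frac{K-1}{u}\bigr)$ for $u=1,\ldots,K-1$,
and every interior corner improves on the known schemes. The first and
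last segments are optimal among all codes, which settles the case of two
files and four users without any linearity assumption. For every $N$, $K$,
and rate, we determine the minimum memory under linear placement to within
one file. The new corners come from an exterior-algebra code that is defined
for all $N$ and $K$. It attains the corner $(3/2,2)$ recently found for three
files and three users, and for every $K\ge4$ it gives a three-file point
below the known curve. Both converses for linear placement follow from one
lemma, which sorts the cached information into nested overlap levels.
\end{abstract}

\section{Introduction}\label{sec:intro}

In secure coded caching, a server fills the caches of $K$ users and later
answers all their requests with one broadcast. Every user must obtain the
file it asked for and must remain ignorant of the other $N-1$ files
\cite{ravindrakumar}. The basic question is how the worst-case broadcast
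rate $R$ depends on the cache size $M$, both counted in files.

Fang, Liu, and Kang \cite{flk-three} answered this question for $K=3$.
Their answer contains an isolated feature. For $N=3$, and for no other
library size, a code specified by tables over $\FF_3$ beats memory sharing
between the earlier schemes. This leaves open what the tradeoff is for a
general number of users, and where the exceptional corner comes from.

This paper treats all $K$. Under linear placement, we find the exact
tradeoff for two files and locate the optimal memory within one file for
every library. We also show that the exceptional corner belongs to an
infinite family of codes. The same family attains the optimal two-file curve.

\subsection{Related Work}

The shared-link caching model is due to Maddah-Ali and Niesen \cite{mn}.
Ravindrakumar et al.\ \cite{ravindrakumar} added file security. They combined
secret sharing with delivery keys and proved a multiplicative gap of 16 in
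a range that covers all feasible memories when $N\ge K$.

The closest results appear in three papers of Fang, Liu, and Kang.
In \cite{flk-ends} they found both ends of the tradeoff. Unit rate requires
memory $(N-1)(K-1)$, and unit memory requires rate $K-1$ for $N=2$ and rate
$K$ for $N\ge3$. For two files they also found the optimum on
$1\le M\le K/(K-1)$. In \cite{flk-joint} they shared differences of files to
attain
\begin{equation}
 (M,R)=\left(1+\frac{(N-1)t}{K-t},\ \frac K{t+1}\right),
 \qquad t=0,\ldots,K-1,
 \label{eq:known}
\end{equation}
even when the demands must be private as well. The paper \cite{flk-three}
determines the three-user boundary among all codes. We call the lower convex
envelope of \eqref{eq:known} and the two endpoints the \emph{known curve}.

Our tools have several antecedents. Replacing two subspaces by their sum
and intersection is a standard uncrossing step. Prakash and Krishnan
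\cite{pk} used iterated intersections to bound linear exact-repair
regenerating codes; see also Duursma \cite{duursma}. Li and Sun \cite{lisun}
used overlaps of key spaces in linear converses for conditional disclosure
of secrets. Our summation along diagonals was suggested by the second
converse of Yu, Maddah-Ali, and Avestimehr \cite{yma} for caching without
security. On the coding side, exterior algebra underlies the storage codes
of \cite{determinant,dlw}, and signed multicast sums appear in cache-aided
linear function retrieval \cite{wan}.

\subsection{Results}

For two files and linear placement, a pair $(M,R)$ is achievable exactly when
\[
 \binom{K-r}2M+\binom{r+1}2R\ge\binom K2,\qquad r=0,\ldots,K-1.
\]
The region is symmetric in $M$ and $R$, and its corners lie on the curve
$1/M+1/R=K/(K-1)$. For $1\le t\le K-2$, the point \eqref{eq:known} lies
inside a segment of the boundary. Memory sharing between two consecutive
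such points is strictly suboptimal. The bounds with $r=1$ and $r=K-2$ hold
for all codes. For four users, the unrestricted boundary therefore joins
$(1,3)$, $(3/2,3/2)$, and $(3,1)$.

For every library size, we construct linear codes at
\[
 (M,R)=\left(\frac{K-1+(N-2)u}{K-u},\ \frac{K-1}u\right),
 \qquad u=1,\ldots,K-1.
\]
The choice $N=K=3$, $u=1$ gives the corner of \cite{flk-three}. More
generally, $N=3$ and $u=K-2$ save one sixth of a file of memory over the
known curve for every $K\ge3$.

Finally, no code with linear placement saves more than one file of memory
over memory sharing between the points \eqref{eq:known}. This holds for all
$N$ and $K$ and at every rate. The constant cannot be lowered, because one
file is saved at $R=1$.

Two questions remain open. We do not remove the assumption of linear
placement from the inner two-file segments, which exist for $K\ge5$, or from
the general bound. We also do not close the one-file gap for $N\ge3$.

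\subsection{Proof Ideas}

Under linear placement the caches are subspaces. We insert them one at a
time into a descending chain. If the caches are spanned by subsets of one
basis, level $i$ of the chain is spanned by the symbols held by at least $i$
of the users inserted so far. The chain is defined for arbitrary subspaces,
and it keeps two properties of this special case. A short broadcast that
overlaps many caches must overlap deep levels. On the other hand, the cache
size limits how much of these levels can be new to later users.

For two files, we test the chain with demands in which an initial group of
users requests $W_1$ and the others request $W_2$. Given $W_1$, decoding adds
one file unit to the overlap of the broadcast with each cache in the first
group. Security forbids this increase in the second group. Any further
overlap has a favorable sign after averaging over the labels of users and
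files.

For a general library, we draw the demand uniformly and attach to each cache
its requested file. The chain built before user $j$ does not depend on the
request of user $j$. On average it therefore exposes as much of each
unrequested file as of the requested one. This produces the factor $N-1$.

In the construction, the library is the list of values of a polynomial.
The coefficients of degree at least two are secret-shared, and the constant
coefficient is added during delivery. The linear coefficient is embedded in
the keys and needs no shares of its own. These keys mask the broadcast
whenever the demand is nonconstant.

Section~\ref{sec:model} states the theorems, and Section~\ref{sec:tools}
develops the chain. Sections~\ref{sec:two} and \ref{sec:code} give the
two-file converse and the construction. Section~\ref{sec:general} proves the
general bound and assembles the results.

\section{Model and Exact Boundary}\label{sec:model}

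Write $[n]=\{1,\ldots,n\}$ and $Y_{a:b}=(Y_a,\ldots,Y_b)$, which is empty if
$a>b$. Let $N,K\ge2$. The files $W_1,\ldots,W_N$ are independent and uniform
on one finite alphabet, with entropy $F>0$ each. The server also holds
randomness $S$ that is independent of the files. The cache $Z_k$ of user $k$
and the broadcast $X_{\bd}$ for a public demand $\bd\in[N]^K$ are
finite-valued functions of $(W_{1:N},S)$. A demand is \emph{constant} if all
its entries agree. For all $\bd$ and $k$, we require
\begin{align}
 H(W_{d_k}\mid Z_k,X_{\bd})&=0,\label{eq:decode}\\
 I\bigl((W_n)_{n\ne d_k};Z_k,X_{\bd}\bigr)&=0.\label{eq:secure}
\end{align}

A pair $(M,R)$ is \emph{achievable} if, for each $\eta>0$, some such code has
cache alphabets of size at most $2^{(M+\eta)F}$ and broadcast alphabets of
size at most $2^{(R+\eta)F}$. This is the model of \cite{flk-three} with $K$
users. Every converse below is proved for a finite code with
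\[
 H(Z_k)\le MF,\qquad H(X_{\bd})\le RF,
\]
and passes to achievable pairs as $\eta\downarrow0$.

A code has \emph{linear placement} if the files are vectors over a finite
field $\FF$ and every cache is an $\FF$-linear function of $(W_{1:N},S_0)$,
where $S_0$ is a component of $S$ that is uniform on a finite-dimensional
space over $\FF$. The field, the file length, and the amount of randomness
are arbitrary, and coding across files is allowed. The delivery and decoding
functions may be nonlinear. We call the code \emph{linear} if its broadcasts
are linear too.

Let $R^\star_{N,K}(M)$ be the infimum of the achievable rates at memory $M$.
Let $R^{\lin}_{N,K}(M)$ be the same infimum over codes with linear placement,
and let $M^{\lin}_{N,K}(R)$ be the infimum of the memory of such codes at
rate $R$.

\subsection{Exact Boundary for Two Files}

\begin{theorem}[Two Files and Any Number of Users]\label{thm:two}
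Let $N=2$ and $K\ge2$.
\begin{enumerate}[label=(\roman*)]
\item A pair $(M,R)$ is achievable with linear placement if and only if
\begin{equation}
 \binom{K-r}2M+\binom{r+1}2R\ge\binom K2,\qquad r=0,\ldots,K-1.
 \label{eq:region}
\end{equation}
Thus $R^{\lin}_{2,K}$ interpolates linearly between the points
\begin{equation}
 \left(\frac{K-1}{K-u},\ \frac{K-1}u\right),\qquad u=1,\ldots,K-1,
 \label{eq:two-corners}
\end{equation}
and equals one for $M\ge K-1$.
\item For $K\ge3$, we have $R^\star_{2,K}(M)=R^{\lin}_{2,K}(M)$ whenever
$1\le M\le\frac{K-1}{K-2}$ or $M\ge\frac{K-1}2$. In particular,
\[
 R^\star_{2,4}(M)=\max\left\{6-3M,\ 2-\frac M3,\ 1\right\},\qquad M\ge1.
\]
\end{enumerate}
\end{theorem}

\subsection{Arbitrary Libraries}

\begin{theorem}[A Family of Achievable Points]\label{thm:code}
For all $N,K\ge2$ and $u\in[K-1]$, and over every finite field with at least
$N^K$ elements, a linear code attains
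\[
 M=\frac{K-1+(N-2)u}{K-u},\qquad R=\frac{K-1}u.
\]
\end{theorem}

Let $\mu_K$ be the function on $[1,K]$ that interpolates linearly between the
values
\[
 \mu_K\!\left(\frac K{t+1}\right)=\frac t{K-t},\qquad t=0,\ldots,K-1.
\]

\begin{theorem}[Memory Within One File Under Linear Placement]\label{thm:gap}
For all $N,K\ge2$ and $1\le R\le K$,
\[
 (N-1)\mu_K(R)\ \le\ M^{\lin}_{N,K}(R)\ \le\ (N-1)\mu_K(R)+1.
\]
The lower bound is attained at $R=1$.
\end{theorem}

The upper bound in Theorem~\ref{thm:gap} is memory sharing between the points
\eqref{eq:known} of \cite{flk-joint}. Our contribution is the lower bound.

\section{Independence and Overlap Identities}\label{sec:tools}

\subsection{Independence from a Single File}

The first lemma collects elementary facts that hold for every code; compare
\cite[Sec.~III]{flk-three}.

\begin{lemma}[Basic Overlap]\label{lem:basic}
For every user $k$, file index $n$, and demand $\bd$, we have $I(W_n;Z_k)=0$
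and
\begin{equation}
 I(X_{\bd};Z_k,W_n)=I(X_{\bd};Z_k)+
 \begin{cases}F,&n=d_k,\\0,&n\ne d_k.\end{cases}
 \label{eq:overlap}
\end{equation}
If $\bd$ is nonconstant, then also $I(W_n;X_{\bd})=0$. Moreover, $M\ge1$ and
$R\ge1$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:secure} for a demand with $d_k\ne n$ gives
$I(W_n;Z_k)=0$. Hence
\[
 I(X_{\bd};W_n\mid Z_k)=I(W_n;Z_k,X_{\bd}).
\]
The right side equals $F$ if $n=d_k$, by \eqref{eq:decode}, and zero
otherwise, by \eqref{eq:secure}. This proves \eqref{eq:overlap}. Under a
nonconstant demand some user does not request $W_n$, so $I(W_n;X_{\bd})=0$.
For such a demand,
$F=I(W_{d_k};Z_k\mid X_{\bd})\le H(Z_k)$ and
$F=I(W_{d_k};X_{\bd}\mid Z_k)\le H(X_{\bd})$.
\end{proof}

\subsection{Overlap Levels}

Assume linear placement, and let $\mathcal E$ be the space of linear forms in
$(W_{1:N},S_0)$. We identify a subspace of $\mathcal E$ with the random
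variable that lists the values of its forms. Files and caches are then
subspaces, a sum of subspaces is their joint variable, and
$H(A)=\dim A\cdot\log_2|\FF|$.

Let $Y$ be any finite-valued random variable, not necessarily linear. Put
\[
 h(A)=H(A\mid Y),\qquad g(A)=I(Y;A).
\]
Since $A\cap B$ is a function of each of $A$ and $B$,
\begin{equation}
 h(A+B)+h(A\cap B)\le h(A)+h(B).
 \label{eq:submod}
\end{equation}
Unconditional entropy satisfies \eqref{eq:submod} with equality, by the
dimension formula. Therefore $g=H-h$ satisfies the reverse inequality.

Given subspaces $V_1,\ldots,V_K$, set $L_0^j=\mathcal E$ for $j\ge0$ and
$L_i^0=0$ for $i\ge1$. For $j=1,\ldots,K$, define
\begin{equation}
 D_i^j=L_i^{j-1}\cap V_j\quad(i\ge0),\qquad
 L_i^j=L_i^{j-1}+D_{i-1}^j\quad(i\ge1).
 \label{eq:levels}
\end{equation}
We call $L_i^j$ the $i$th \emph{overlap level} of $V_1,\ldots,V_j$.
Induction on $j$ gives $L_i^j\subseteq L_{i-1}^{j-1}\subseteq L_{i-1}^j$, and
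$L_i^j=0$ for $i>j$. In particular, $D_0^j=V_j$ and $D_i^j=0$ for $i\ge j$.

\begin{lemma}[Level Inequalities]\label{lem:levels}
For every $Y$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $l,r\ge1$ and $l+r\le K$, then
\begin{equation}
 \sum_{i=1}^rH(L_i^{l+i-1}\mid V_{l+i},Y)+\sum_{i>r}H(L_i^{l+r}\mid Y)
 \le\sum_{k=1}^lH(V_k\mid Y).
 \label{eq:diagonal}
\end{equation}
\item If $s\in[K]$, then
\begin{equation}
 \sum_{k=1}^sI(Y;V_k)\le\sum_{i=1}^sI(Y;L_i^s).
 \label{eq:column}
\end{equation}
\item If $s\in[K]$ and $i\ge1$, then
\begin{equation}
 \sum_{j=1}^s\bigl[I(Y;V_j)-I(Y;D_i^j)\bigr]\le iH(Y).
 \label{eq:row}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The subspaces $L_i^{j-1}$ and $D_{i-1}^j$ have sum $L_i^j$. Their intersection
is $D_i^j$, because the levels are nested. Hence, for $i,j\ge1$,
\begin{align}
 h(L_i^j)-h(L_i^{j-1})&\le h(D_{i-1}^j)-h(D_i^j),\label{eq:hstep}\\
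 g(L_i^j)-g(L_i^{j-1})&\ge g(D_{i-1}^j)-g(D_i^j).\label{eq:gstep}
\end{align}

Put $\Psi_i(j)=\sum_{p>i}h(L_p^j)$. Summing \eqref{eq:hstep} over the levels
with index greater than $i$ gives
\[
 \Psi_i(j)\le\Psi_i(j-1)+h(D_i^j),\qquad i\ge0.
\]
For $i=0$, iteration yields $\Psi_0(l)\le\sum_{k\le l}h(V_k)$. For $i\ge1$,
substitute $\Psi_i(j-1)=\Psi_{i-1}(j-1)-h(L_i^{j-1})$. Since $D_i^j$ lies in
both $L_i^{j-1}$ and $V_j$, we obtain
\[
 H(L_i^{j-1}\mid V_j,Y)\le h(L_i^{j-1})-h(D_i^j)
 \le\Psi_{i-1}(j-1)-\Psi_i(j).
\]
Take $j=l+i$ and sum over $i\in[r]$. The right side telescopes to
$\Psi_0(l)-\Psi_r(l+r)$, which proves \eqref{eq:diagonal}.

Summing \eqref{eq:gstep} over the first $i$ levels and over $j\le s$ gives
\[
 \sum_{j=1}^s\bigl[g(V_j)-g(D_i^j)\bigr]\le\sum_{p=1}^ig(L_p^s).
\]
For $i=s$, every $D_i^j$ in this sum is zero, and we obtain
\eqref{eq:column}. Bounding each term on the right by $H(Y)$ gives
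\eqref{eq:row}.
\end{proof}

\section{The Two-File Converse}\label{sec:two}

\subsection{Threshold Demands}

Let $N=2$ and $K\ge3$. For $j=2,\ldots,K$, let $X_j$ be the broadcast when
users $1,\ldots,j-1$ request $W_1$ and users $j,\ldots,K$ request $W_2$. Put
$\epsilon_{jk}=I(X_j;Z_k)\ge0$. Lemma~\ref{lem:basic} gives $I(X_j;W_1)=0$ and
\begin{equation}
 I(X_j;Z_k\mid W_1)=I(X_j;Z_k,W_1)=
 \begin{cases}F+\epsilon_{jk},&k<j,\\ \epsilon_{jj},&k=j.\end{cases}
 \label{eq:threshold}
\end{equation}

The terms $\epsilon_{jk}$ will be removed by averaging. For $s\in[K-1]$, let
$\bar\epsilon_s$ be the mean of $I(X_{\bd};Z_k)$ over all pairs $(\bd,k)$ in
which exactly $s$ users request $W_{d_k}$. The $2\cdot K!$ relabelings of the
files and users act transitively on these pairs. Each relabeling preserves
the budgets $M$ and $R$ and the linearity of the placement. Averaging an
inequality over all relabeled codes therefore makes the replacements
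\begin{equation}
 \epsilon_{jk}\longmapsto\bar\epsilon_{j-1}\quad(k<j),\qquad
 \epsilon_{jj}\longmapsto\bar\epsilon_{K-j+1}.
 \label{eq:average}
\end{equation}

\subsection{All Segments Under Linear Placement}

\begin{proposition}[Two-File Supporting Lines]\label{prop:two}
Every two-file code with linear placement satisfies \eqref{eq:region} for
$1\le r\le K-2$.
\end{proposition}

\begin{proof}
Put $m=K-r$, and form the overlap levels of the subspaces $V_k=Z_k+W_1$.
Apply \eqref{eq:column} with $Y=X_j$ and $s=j-1$, and sum over
$j=2,\ldots,K$. By \eqref{eq:threshold},
\begin{equation}
 \binom K2F+\sum_{1\le k<j\le K}\epsilon_{jk}
 \le\sum_{1\le i<j\le K}I(X_j;L_i^{j-1}).
 \label{eq:start}
\end{equation}
We divide the pairs $(i,j)$ on the right into three classes.

\emph{Pairs with $j-i\ge m$.} These pairs have $i\le r$, and there are
$\binom{r+1}2$ of them. For each we use
\[
 I(X_j;L_i^{j-1})\le H(X_j)\le RF.
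\]

\emph{Pairs with $j-i<m$ and $i\le r$.} These are the pairs $(i,l+i)$ with
$i\in[r]$ and $l\in[m-1]$. Since $I(X_j;V_j)=\epsilon_{jj}$,
\[
 I(X_j;L_i^{j-1})\le\epsilon_{jj}+H(L_i^{j-1}\mid V_j).
\]
A fixed $j$ occurs at most $K-j$ times in this class, because $j-m<i\le r$.

\emph{Pairs with $i>r$.} Here $j-1=l+r$ for some $l\in[m-1]$. Since $X_j$ is
independent of $W_1$,
\[
 I(X_j;L_i^{j-1})\le I(X_j;L_i^{j-1}\mid W_1)\le H(L_i^{l+r}\mid W_1).
\]

Fix $l\in[m-1]$. Because $W_1\subseteq V_j$, the conditional entropies with
this $l$ in the last two classes form the left side of \eqref{eq:diagonal}
for $Y=W_1$. Their sum is at most $\sum_{k\le l}H(Z_k\mid W_1)\le lMF$.
Summing over $l$ and substituting in \eqref{eq:start} gives
\[
 \binom K2F+\sum_{j=2}^K
 \Bigl[\sum_{k<j}\epsilon_{jk}-(K-j)\epsilon_{jj}\Bigr]
 \le\binom m2MF+\binom{r+1}2RF.
\]
After the averaging \eqref{eq:average}, the sum on the left becomes
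\[
 \sum_{s=1}^{K-1}s\bar\epsilon_s-\sum_{s=1}^{K-1}(s-1)\bar\epsilon_s
 =\sum_{s=1}^{K-1}\bar\epsilon_s\ge0.
\]
Dropping it and dividing by $F$ proves the claim.
\end{proof}

\subsection{The Outer Segments for Arbitrary Codes}

For $r=1$ and $r=K-2$, tuples of caches and tuples of broadcasts can take the
place of the levels. The first inequality below is due to Fang, Liu, and
Kang \cite[Th.~4]{flk-ends}. We include a short proof because the second
follows by exchanging the roles of caches and broadcasts.

\begin{proposition}[Outer Supporting Lines]\label{prop:outer}
For $K\ge3$, every two-file code satisfies
\[
 \binom{K-1}2M+R\ge\binom K2,\qquad M+\binom{K-1}2R\ge\binom K2.
\]
\end{proposition}

\begin{proof}
Write $H'$ for entropy conditioned on $W_1$, and put
\[
 \Delta=\sum_{1\le k<j\le K}\epsilon_{jk}-\sum_{j=2}^K\epsilon_{jj}.
\]
Lemma~\ref{lem:basic} gives $H'(Z_k)=H(Z_k)$ and $H'(X_j)=H(X_j)$.

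For the first bound, add the inequalities
\begin{align*}
 H'(Z_j\mid X_j)&\le H'(Z_j\mid Z_{1:j-1})+\sum_{k<j}H'(Z_k\mid X_j),
 \qquad 2\le j\le K-1,\\
 H'(Z_{1:K-1})&\le H(X_K)+\sum_{k<K}H'(Z_k\mid X_K).
\end{align*}
The chain rule reduces their sum to
\[
 H(Z_1)+\sum_{j=2}^{K-1}H'(Z_j\mid X_j)
 \le H(X_K)+\sum_{1\le k<j\le K}H'(Z_k\mid X_j).
\]
Substituting \eqref{eq:threshold} and using $\epsilon_{KK}\ge0$ yields
\[
 \binom K2F+\Delta\le\sum_{k=1}^{K-1}(K-1-k)H(Z_k)+H(X_K)
 \le\binom{K-1}2MF+RF.
\]

For the second bound, add
\begin{align*}
 H'(X_k\mid Z_k)&\le H'(X_k\mid X_{k+1:K})+\sum_{j>k}H'(X_j\mid Z_k),
 \qquad 2\le k\le K,\\
 H'(X_{2:K})&\le H(Z_1)+\sum_{j>1}H'(X_j\mid Z_1).
\end{align*}
This gives
\[
 \sum_{k=2}^KH'(X_k\mid Z_k)\le H(Z_1)+\sum_{1\le k<j\le K}H'(X_j\mid Z_k),
\]
and \eqref{eq:threshold} turns it into
\[
 \binom K2F+\Delta\le H(Z_1)+\sum_{j=2}^K(j-2)H(X_j)\le MF+\binom{K-1}2RF.
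\]
By \eqref{eq:average}, the average of $\Delta$ is
$\sum_s(s-1)\bar\epsilon_s\ge0$. Both bounds follow.
\end{proof}

\section{A Construction at Rate $(K-1)/u$}\label{sec:code}

\subsection{Algebra and Parameters}\label{sec:algebra}

Let $\Lambda^u$ be the $u$th exterior power of $\FF^K$. An element of
$\Lambda^u$ has one coordinate for each set of $u$ users. For $y\in\FF^K$,
let $\iota_y$ be contraction with $y$ under the standard bilinear form. It is
linear, lowers the degree by one, and satisfies
\begin{equation}
 \iota_y(x\wedge T)=\langle y,x\rangle T-x\wedge\iota_yT,\qquad
 \iota_y\iota_{y'}=-\iota_{y'}\iota_y,\qquad \iota_y\iota_y=0
 \label{eq:rules}
\end{equation}
for $x\in\FF^K$. If $y\ne0$, the image $\iota_y\Lambda^u$ has dimension
$\binom{K-1}{u-1}$. Write $\iota_k$ for contraction with the $k$th unit
vector. Up to signs, $\iota_kT$ lists the coordinates of $T$ whose index sets
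contain $k$.

Let $\one=(1,\ldots,1)$, and define
\[
 \mathcal A=\one\wedge\Lambda^u,\qquad P_kY=\one\wedge\iota_kY.
\]
The space $\mathcal A$ has dimension $\binom{K-1}u$. The rules
\eqref{eq:rules} give four identities:
\begin{align}
 P_kU&=U &&(U\in\mathcal A),\label{eq:P1}\\
 P_k(x\wedge T)&=x_k\,\one\wedge T-\one\wedge x\wedge\iota_kT,\label{eq:P2}\\
 P_k\iota_y&=\iota_yP_k &&(\langle y,\one\rangle=0),\label{eq:P3}\\
 \iota_kP_k&=\iota_k.\label{eq:P4}
\end{align}
For \eqref{eq:P1}, apply $\iota_k$ to the equation $\one\wedge U=0$.

Now fix $u\in[K-1]$ and let $|\FF|\ge N^K$. Choose distinct
$\alpha_1,\ldots,\alpha_N\in\FF$ and distinct
$\gamma_1,\ldots,\gamma_{K-1}\in\FF$. Associate with a demand $\bd$ the
vectors
\[
 x^{(\nu)}=(\alpha_{d_1}^\nu,\ldots,\alpha_{d_K}^\nu),\qquad
 \nu=1,\ldots,N-1.
\]
Choose a basis $y_1,\ldots,y_{K-1}$ of $\one^\perp$ such that
\begin{equation}
 \langle y_c,x^{(1)}\rangle\ne0
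 \quad\text{for every $c$ and every nonconstant demand.}
 \label{eq:generic}
\end{equation}
Such a basis exists. For a nonconstant demand, $x^{(1)}$ is not a multiple of
$\one$, so the vectors violating \eqref{eq:generic} form a proper subspace of
$\one^\perp$. Each new $y_c$ must avoid these $N^K-N$ subspaces and the span
of its predecessors. Fewer than $|\FF|$ proper subspaces cannot cover
$\one^\perp$.

Each file is a uniform element of $\mathcal A^u$, so its length in field
symbols is
\[
 f=u\binom{K-1}u=(K-u)\binom{K-1}{u-1}.
\]
Operators act on $u$-tuples componentwise. For a $u$-tuple
$Q=(Q_1,\ldots,Q_u)$ and $c\in[K-1]$, put $Q[c]=\sum_i\gamma_c^{i-1}Q_i$.
The code has $K-1$ layers, and layer $c$ delivers $\iota_{y_c}W_{d_k}[c]$ to
user $k$.

\begin{lemma}[Recovery from the Layers]\label{lem:layers}
The values $\iota_{y_c}W[c]$, $c\in[K-1]$, determine $W\in\mathcal A^u$.
\end{lemma}

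\begin{proof}
Choose $b_1,\ldots,b_{K-1}\in\FF^K$ with $\langle y_c,b_{c'}\rangle$ equal to
one for $c=c'$ and zero otherwise. Together with $\one$, these vectors form a
basis of $\FF^K$. Hence the elements $\one\wedge\bigwedge_{c\in B}b_c$, indexed
by the $u$-subsets $B$ of $[K-1]$, form a basis of $\mathcal A$. The
coefficient of $W[c]$ at $B$ is $p_B(\gamma_c)$, where $p_B$ is the polynomial
of degree less than $u$ formed from the coefficients at $B$ of the $u$
components of $W$. The contraction $\iota_{y_c}W[c]$ reveals $p_B(\gamma_c)$
for every $B$ containing $c$. Each $p_B$ is therefore known at $u$ distinct
points.
\end{proof}

\subsection{Placement and Delivery}

Define $U_0,\ldots,U_{N-1}\in\mathcal A^u$ by the invertible Vandermonde
system
\begin{equation}
 W_n=U_0+\sum_{\nu=1}^{N-1}\alpha_n^\nu U_\nu,\qquad n\in[N].
 \label{eq:interpolate}
\end{equation}
Given the library, the server draws shares
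$G_2,\ldots,G_{N-1}\in(\Lambda^u)^u$ and keys $T_1,\ldots,T_{K-1}\in\Lambda^u$
uniformly from the solutions of
\begin{equation}
 \one\wedge G_\nu=U_\nu,\qquad
 \iota_{y_c}(\one\wedge T_c)=\iota_{y_c}U_1[c].
 \label{eq:constraints}
\end{equation}
By \eqref{eq:P1}, for any $k$ one solution is
\begin{equation}
 G_\nu=\iota_kU_\nu,\qquad T_c=\iota_kU_1[c].
 \label{eq:particular}
\end{equation}
The server can thus add a uniform solution of the homogeneous system to a
fixed linear function of the library. User $k$ stores
\[
 Z_k=\bigl((\iota_kT_c)_{c\in[K-1]},\ (\iota_kG_\nu)_{2\le\nu\le N-1}\bigr).
\]
This placement is linear and uses $(K-1+(N-2)u)\binom{K-1}{u-1}$ symbols.
Dividing by $f$ gives the memory in Theorem~\ref{thm:code}.

For a constant demand, the server sends the requested file. For a nonconstant
demand, it sends
\begin{equation}
 X^{(c)}=\iota_{y_c}\Bigl(U_0[c]+x^{(1)}\wedge T_c
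 +\sum_{\nu=2}^{N-1}x^{(\nu)}\wedge G_\nu[c]\Bigr),\qquad c\in[K-1].
 \label{eq:delivery}
\end{equation}
Each $X^{(c)}$ lies in $\iota_{y_c}\Lambda^{u+1}$ and takes $\binom{K-1}u$
symbols. The worst-case rate is $(K-1)/u$.

\subsection{A Decoding Example}

For $N=2$ there are no shares, and one layer is already a complete code.
Take $K=4$, $u=2$, $(\alpha_1,\alpha_2)=(0,1)$, and $y=(1,1,1,2)$ over
$\FF_5$. In this example, subscripts denote coordinates. The entries of $y$
sum to zero, and no nonempty proper subset of them does.

The files are elements $a,b$ of the two-dimensional space
$y^\perp/\langle\one\rangle$. The key is a uniform alternating $4\times4$
matrix $(t_{kj})$, subject to $\tau\equiv b-a$ modulo $\one$, where
$\tau_j=\sum_ky_kt_{kj}$. User $k$ stores the three off-diagonal entries of
row $k$, which also determine $\tau_k$.

Let $x_k=0$ if user $k$ requests $a$ and $x_k=1$ if it requests $b$. The
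broadcast is the alternating matrix
\[
 X_{kj}=\langle y,x\rangle t_{kj}-x_k\tau_j+x_j\tau_k-(a_j-a_k).
\]
It satisfies $\sum_ky_kX_{kj}=0$, so the three symbols
$X_{12},X_{13},X_{23}$ determine it. For every $j$, user $k$ computes
\[
 \langle y,x\rangle t_{kj}+(x_j-x_k)\tau_k-X_{kj}
 =(a_j-a_k)+x_k(\tau_j-\tau_k).
\]
This equals $a_j-a_k$ if $x_k=0$ and $b_j-b_k$ if $x_k=1$. The user thus
obtains its file, with $M=R=3/2$.

\subsection{Decoding and Security}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Fix a user $k$. Decoding is immediate for a constant demand. For a
nonconstant demand, apply $P_k$ to \eqref{eq:delivery}. Equations
\eqref{eq:P1}--\eqref{eq:P3}, \eqref{eq:constraints}, and
\eqref{eq:interpolate} give
\begin{equation}
 P_kX^{(c)}=\iota_{y_c}W_{d_k}[c]
 -\iota_{y_c}\Bigl(\one\wedge x^{(1)}\wedge\iota_kT_c
 +\sum_{\nu=2}^{N-1}\one\wedge x^{(\nu)}\wedge\iota_kG_\nu[c]\Bigr).
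 \label{eq:decoding}
\end{equation}
The last term is a function of $Z_k$. The user removes it and recovers
$W_{d_k}$ by Lemma~\ref{lem:layers}.

Security follows from the following claim: \emph{for every library value $w$
with $w_{d_k}=0$, some solution of \eqref{eq:constraints} makes both $Z_k$
and the broadcast zero.} Indeed, all the maps are linear. Adding this solution
is a bijection from the solutions for any library $w'$ to those for $w'+w$,
and it preserves the observation of user $k$. The law of the observation
given the library then depends only on $W_{d_k}$. Since the files are
independent, \eqref{eq:secure} follows.

To prove the claim, start from the solution \eqref{eq:particular}. It gives
$Z_k=0$, because $\iota_k\iota_k=0$. For a constant demand the broadcast is
$w_{d_k}=0$, and we are done. For a nonconstant demand, let $Y_c\in\Lambda^u$
be the value of \eqref{eq:delivery} at this solution. Equation
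\eqref{eq:decoding} gives $P_kY_c=0$, so $\iota_kY_c=0$ by \eqref{eq:P4}.
Also $\iota_{y_c}Y_c=0$, since $Y_c$ is in the image of $\iota_{y_c}$. Hence
\eqref{eq:rules} gives
\[
 \iota_{y_c}(\one\wedge Y_c)=0,\qquad
 \iota_{y_c}(x^{(1)}\wedge Y_c)=\langle y_c,x^{(1)}\rangle Y_c.
\]
Using \eqref{eq:generic}, replace each $T_c$ by
$T_c-Y_c/\langle y_c,x^{(1)}\rangle$. The first identity shows that
\eqref{eq:constraints} still holds. The second shows that the broadcast
becomes zero. The cache remains zero because $\iota_kY_c=0$.
\end{proof}

\section{The General Memory Bound}\label{sec:general}

\subsection{File Information Exposed by the Levels}

Fix a code with linear placement, an integer $r\in[K-1]$, and $m=K-r$. For a
demand $\bd$, form the overlap levels of
\[
 V_k=Z_k+W_{d_k},\qquad k\in[K].
\]
For $i\ge1$, $j\in[K]$, and $n\in[N]$, define
\[
 C_i^j(n)=W_n\cap(L_i^{j-1}+Z_j),\qquad
 \xi_i^j(n)=H\bigl(C_i^j(n)\bigr).
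\]
Thus $C_i^j(n)$ is the part of file $n$ that user $j$ could compute from its
cache and level $i$ of the earlier users. It depends on the demand only
through $d_1,\ldots,d_{j-1}$.

\subsection{Placement and Delivery Inequalities}

The cache size limits the exposed parts of the unrequested files.

\begin{lemma}[Unrequested Files]\label{lem:unrequested}
For every demand,
\[
 \sum_{l=1}^m\sum_{i=1}^r\ \sum_{n\ne d_{l+i}}\xi_i^{l+i}(n)
 \le\binom{m+1}2MF.
\]
\end{lemma}

\begin{proof}
Fix $i$ and $j$, and let $C$ be the tuple of all $C_i^j(n)$ with $n\ne d_j$.
It is a function of $(L_i^{j-1},V_j)$. It is also a function of the files that
user $j$ does not request, so \eqref{eq:decode} and \eqref{eq:secure} make it
independent of $(V_j,X_{\bd})$. Therefore
\[
 \sum_{n\ne d_j}\xi_i^j(n)=H(C)=H(C\mid V_j,X_{\bd})
 \le H(L_i^{j-1}\mid V_j,X_{\bd}).
\]
Decoding gives $H(V_k\mid X_{\bd})=H(Z_k\mid X_{\bd})\le MF$. By
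\eqref{eq:diagonal} with $Y=X_{\bd}$, the terms with a fixed $l$ sum to at
most $lMF$. Now sum over $l\in[m]$.
\end{proof}

A short broadcast forces the exposed parts of the requested files to be large.

\begin{lemma}[Requested Files]\label{lem:requested}
For every demand,
\[
 \sum_{l=1}^m\sum_{i=1}^r\xi_i^{l+i}(d_{l+i})
 \ge\Bigl[rm-\binom{r+1}2(R-1)\Bigr]F.
\]
\end{lemma}

\begin{proof}
An element of $D_i^j$ lies in $L_i^{j-1}$ and has the form $z+w$ with
$z\in Z_j$ and $w\in W_{d_j}$. Then $w\in C_i^j(d_j)$. Hence
$D_i^j\subseteq Z_j+C_i^j(d_j)$, and
\[
 I(X_{\bd};D_i^j)\le I(X_{\bd};Z_j)+\xi_i^j(d_j).
\]
Together with \eqref{eq:overlap}, this gives
\[
 I(X_{\bd};V_j)-I(X_{\bd};D_i^j)\ge F-\xi_i^j(d_j).
\]
For $j\le i$ we have $D_i^j=0$, so the left side is at least $F$. For
$i\in[r]$, apply \eqref{eq:row} with $Y=X_{\bd}$ and $s=i+m\le K$:
\[
 (i+m)F-\sum_{l=1}^m\xi_i^{l+i}(d_{l+i})\le iRF.
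\]
Summing over $i\in[r]$ proves the lemma.
\end{proof}

\begin{proposition}[General Supporting Lines]\label{prop:general}
For $r\in[K-1]$ and $m=K-r$, every code with linear placement satisfies
\begin{equation}
 \binom{m+1}2M\ge(N-1)\Bigl[rm-\binom{r+1}2(R-1)\Bigr].
 \label{eq:general}
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathbb E$ denote the average over all $\bd\in[N]^K$. The function
$\xi_i^j(\cdot)$ does not depend on $d_j$, so
\[
 \mathbb E\sum_{n\ne d_j}\xi_i^j(n)=(N-1)\,\mathbb E\,\xi_i^j(d_j).
\]
Average Lemmas~\ref{lem:unrequested} and \ref{lem:requested} and combine them
through this identity.
\end{proof}

\subsection{Completion of the Proofs}

Memory sharing runs independent codes on disjoint parts of the files. It
preserves decoding and security, and it preserves linearity when the codes
use one field.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The cases $r=0$ and $r=K-1$ of \eqref{eq:region} are $M\ge1$ and $R\ge1$,
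which hold by Lemma~\ref{lem:basic}. Proposition~\ref{prop:two} gives the
other cases. Theorem~\ref{thm:code} with $N=2$ attains the points
\eqref{eq:two-corners}. For $1\le r\le K-2$, the left side of
\eqref{eq:region} at the points $u=r$ and $u=r+1$ equals
\[
 (K-1)\frac{(K-r-1)+(r+1)}2\quad\text{and}\quad(K-1)\frac{(K-r)+r}2,
\]
respectively. Both values are $\binom K2$. Memory sharing between consecutive
points therefore meets the converse on $1\le M\le K-1$, and the point
$(K-1,1)$ covers all larger memories. This proves (i).

Proposition~\ref{prop:outer} extends the lines $r=1$ and $r=K-2$ to all codes.
Their segments cover $1\le M\le\frac{K-1}{K-2}$ and $\frac{K-1}2\le M\le K-1$.
With $R\ge1$, this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Choose $r\in[K-1]$ with $K/(r+1)\le R\le K/r$, and put $m=K-r$. The affine
function
\begin{equation}
 R\longmapsto\Bigl[rm-\binom{r+1}2(R-1)\Bigr]\Big/\binom{m+1}2
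 \label{eq:affine}
\end{equation}
equals $r/m$ at $K/(r+1)$ and $(r-1)/(m+1)$ at $K/r$. It thus coincides with
$\mu_K$ on this interval, and \eqref{eq:general} is the lower bound. The upper
bound follows from the points \eqref{eq:known}, for which the appendix gives
linear codes. Theorem~\ref{thm:code} with $u=K-1$ attains
$M=(N-1)(K-1)=(N-1)\mu_K(1)$ at $R=1$, as does the code of \cite{flk-ends}.
\end{proof}

We finish by comparing the two achievable families. Put $m=K-u$. Evaluating
\eqref{eq:affine} with $r=u$ gives
\[
 \mu_K\!\left(\frac{K-1}u\right)=\frac{u-1}m+\frac2{m(m+1)}.
\]
At this rate, the code of Theorem~\ref{thm:code} therefore saves
\begin{equation}
 \frac{2-(N-2)(m-1)}{m(m+1)}
 \label{eq:saving}
\end{equation}
files of memory relative to memory sharing between the points
\eqref{eq:known}. The saving is positive in exactly three cases.
\begin{enumerate}[label=(\roman*)]
\item For $m=1$, it is the one file saved at unit rate in \cite{flk-ends}.
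\item For $N=2$, it is positive at every corner \eqref{eq:two-corners}. For
$1\le t\le K-2$, the point \eqref{eq:known} lies on the line $r=t$ of
\eqref{eq:region}, strictly between the corners $u=t$ and $u=t+1$. The known
curve thus passes above all $K-3$ interior corners.
\item For $N=3$ and $m=2$, it is $1/6$, at the point
$\bigl(K-\frac32,\frac{K-1}{K-2}\bigr)$. The endpoint $(2K-2,1)$ lies above
the line through the points $t=K-3$ and $t=K-2$ of \eqref{eq:known}, so the
saving over the known curve is also $1/6$. For $K=3$ this is the corner of
\cite{flk-three}.
\end{enumerate}

\section{Conclusion}

Under linear placement, the secure tradeoff for two files is the polygon
\eqref{eq:region} for every number of users. For every library, the optimal
memory is at most one file below that of difference sharing. The code that
attains the two-file polygon also attains the three-user corner of
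\cite{flk-three}, and \eqref{eq:saving} shows why its gain at intermediate
rates ends at four files. It would be interesting to know whether the lower
convex envelope of the two families is optimal for all $N$ and $K$.

Linearity is needed in our converses to form intersections of cached
information. Tian \cite{tian} recently extended the related bound for linear
regenerating codes to arbitrary codes. We do not have such an argument for
secure caching. For two files, the smallest open instance is whether every
five-user code satisfies $M+R\ge10/3$.

\appendices
\section{A Linear Form of the Difference-Sharing Points}

The scheme of \cite[Th.~1]{flk-joint} uses random coefficients to hide the
demands. For completeness, we give a version with public demands that is
linear, in the notation of Section~\ref{sec:algebra}.

Fix $t\in\{0,\ldots,K-1\}$ and a field with $|\FF|\ge N$. Let the files be
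uniform on $\one\wedge\Lambda^t$, and define $U_\nu$ by
\eqref{eq:interpolate}. For $\nu\in[N-1]$, draw $G_\nu\in\Lambda^t$
independently and uniformly subject to $\one\wedge G_\nu=U_\nu$. Draw an
independent uniform $T\in\Lambda^{t+1}$. Set
\[
 Z_k=\bigl(\iota_kT,(\iota_kG_\nu)_{\nu\in[N-1]}\bigr),\qquad
 X_{\bd}=T+U_0+\sum_{\nu=1}^{N-1}x^{(\nu)}\wedge G_\nu.
\]
A file has $\binom{K-1}t$ symbols, a cache has
$\binom{K-1}t+(N-1)\binom{K-1}{t-1}$, and a broadcast has $\binom K{t+1}$.
Here $\binom{K-1}{-1}=0$. These counts give \eqref{eq:known}.

By \eqref{eq:P1} and \eqref{eq:P2}, $P_kX_{\bd}$ equals $W_{d_k}$ plus a
linear function of $Z_k$, so user $k$ decodes. For security, take a library
value with $w_{d_k}=0$. Put $G_\nu=\iota_kU_\nu$ and
$T=-U_0-\sum_\nu x^{(\nu)}\wedge G_\nu$. Then $P_kT=-w_{d_k}=0$, so
$\iota_kT=0$ by \eqref{eq:P4}. Both $Z_k$ and $X_{\bd}$ vanish, and the
translation argument in the proof of Theorem~\ref{thm:code} gives
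\eqref{eq:secure}.

\end{document}
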